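\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\hF}{\widehat{\mathbf{F}}}
\newcommand{\Hel}{\mathcal{H}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Estimation under iterated two-sided random censorship:\\ the two-point bound is attained at every continuous law,\\ up to a logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
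\maketitle

\begin{abstract}
A lifetime is censored several times, from the left and from the right in any order, and one records the resulting time and the variable responsible for it. All $d$ laws are unknown and are only assumed continuous. The variables are independent, or are joined by a known copula whose density is smooth and positive on the closed cube. We study the product-limit estimator computed with Bayesian bootstrap weights, which is explicit under independence. With probability $1-\alpha$, its values at any $r$ times, for all $d$ laws at once, are \emph{exactly} those of a specification whose observable law lies within squared Hellinger distance $Crd^{2}\log(nd/\alpha)/n$ of the true one. The constant $C$ depends only on bounds for the copula density. When this radius is at most one, survival probabilities and quantiles are therefore estimated at Le Cam's two-point bound at every individual law, up to a factor two in the error and a factor in the sample size. The latter is ${\rm O}(d^{2})$ for $\alpha\le1/(nd)$ and ${\rm O}(d^{2}\log(nd))$ for fixed small $\alpha$. The proof rests on an exponential inequality for flows driven by Poisson points with exponential weights. For $Z=\max\{L,\min(X,Y)\}$, at a law of the two-sided Koziol--Green model with left-censoring depth $\beta\ne1$, the optimal nonparametric pointwise rate at confidence $1-1/n$ is $(\log n/n)^{\min\{1/2,\,1/(1+\beta)\}}$.
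\end{abstract}

\section{Introduction}

A recorded failure time has often passed through more than one censoring mechanism. A lifetime $X$ may be cut short by a withdrawal time $Y$, and whatever happens before a first inspection at time $L$ is reported as $L$. The datum is then $Z=\max\{L,\min(X,Y)\}$, together with the name of the variable that equals $Z$. In a series--parallel system these two operations are repeated: on the way from a component to the system, each series connection censors from the right and each parallel connection censors from the left. We call this \emph{iterated censorship}. We ask how accurately the law of $X$ can be recovered when nothing is known about the laws that censor it, and whether an explicit procedure reaches that accuracy.

One line of work obtains explicit procedures by tying the censoring laws to the lifetime law, as in \citet{KG76}. In the two-sided version of that model, \citet{MBO26} construct a closed-form estimator of an exponential scale. They prove that it is asymptotically normal at every censoring depth, find numerically that it is close to efficient, and show that one of the two structural conditions can be dropped without losing consistency. Their paper is our starting point. We keep its three aims: an explicit formula, near-optimality, and no restriction on the depth of censoring. We drop the parametric family and both structural conditions, and allow any number of censoring variables.

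A second line of work is nonparametric. \citet{PR06} introduced a product-limit estimator for $Z=\max\{L,\min(X,Y)\}$. They proved its strong uniform convergence and, under conditions on the observed law, its asymptotic normality. \citet{VD13} carried the construction over to quantile regression. \citet{PSP13} inverted series--parallel structures recursively, with Dirichlet priors on the observed law, and \citet{ZK95} treated right censoring under a known copula. We know of no finite-sample optimality result in this literature. One obstacle is that left and right censoring are undone in opposite directions of time. Another is that an error made in one tail at one stage affects the whole axis at the next. The double censoring of \citet{Tu74}, in which $L\le Y$, is a different model and is not considered here.

With arbitrary laws there is no single rate of convergence to aim for. The natural yardstick is the two-point bound of \citet{LC73}, evaluated at the true law in the manner of \citet{CL15}. Two-point bounds are known to give the minimax rate for linear functionals in convex models \citep{DL91,JN09}. For nonlinear functionals they can be too small by a power of $n$ \citep{BR88}. Under iterated censorship the quantities of interest are nonlinear functionals of the observed law, so that theory does not apply.

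We prove the following results. The marginal laws are always continuous, and the copula is known and satisfies condition (C) of Section~\ref{ssec:scheme}, which includes independence.
\begin{enumerate}[(i)]
\item An exponential inequality holds for smooth flows driven by a Poisson process with exponentially distributed weights (Theorem~\ref{th:flow}). Its exponent is a Hellinger distance and it contains no unspecified constant. It is modelled on the heat kernel bounds of \citet{Ga59} and \citet{Da92}, and on their discrete counterpart due to \citet{Va85} and \citet{Ca85}. Here the process is not reversible and may have a large drift.

\item Give the observations the Bayesian bootstrap weights of \citet{Ru81}. With high probability, any finite set of values of the resulting estimator is reproduced exactly by laws that are close to the true ones in Hellinger distance (Theorem~\ref{th:main}). The theorem covers every exact fit to the weighted data in every min--max scheme. Such a fit exists in every series--parallel scheme, and is explicit under independence (Proposition~\ref{prop:exist}).

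\item In every series--parallel scheme and at every law, the estimator attains the two-point bound for survival probabilities, for functions of finitely many of them and for quantiles (Theorem~\ref{th:opt}). The loss is a factor two in the error and, for a fixed scheme, a logarithmic factor in the sample size. That factor is constant when the error probability is polynomially small. Restricted means are covered up to an additive ${\rm O}(n^{-2})$ (Proposition~\ref{prop:mean}).

\item For independent two-sided censorship we bound the two-point modulus explicitly. At the laws of the informative model with $\beta\ne1$ we determine its order (Section~\ref{sec:two}). The threshold $\beta=1$ plays no role for an exponential lifetime, but it is where the $\sqrt n$ rate is lost in the nonparametric problem.
\end{enumerate}

The estimator is a known kind of object. For right censoring it is the censored-data Bayesian bootstrap of \citet{Lo93}, and under independence it combines the recursions cited above with Dirichlet weights. What is new is the inequality and the optimality it yields.

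Section~\ref{sec:model} describes the model and the estimator. Section~\ref{sec:flow} proves the inequality and Section~\ref{sec:opt} the optimality results. Section~\ref{sec:two} treats two-sided censorship. A discussion and a conclusion follow.

\section{The model of iterated censorship}\label{sec:model}

\subsection{Schemes and their observable laws}\label{ssec:scheme}

Let $X_1,\dots,X_d$ be positive random variables with continuous distribution functions (dfs) $\bF=(F_1,\dots,F_d)$. Write $\mathcal F$ for the class of all such vectors. Neither densities nor common supports are assumed. The copula is known and satisfies the following condition for some $\kappa\ge1$.

\begin{quote}
(C) The copula has a density $c\ge1/\kappa$ on $[0,1]^d$. This density is the restriction of a smooth function on $\Real^d$ whose partial derivatives of orders $0$, $1$ and $2$ are bounded by $\kappa$ in absolute value.
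\end{quote}
Independence is the case $c\equiv1$, $\kappa=1$. Every density that is smooth and positive on the closed cube satisfies (C) for some $\kappa$. Throughout, $C$ denotes positive constants depending on $\kappa$ only.

A \emph{min--max scheme} is a nondecreasing, nonconstant map $\phi:\{0,1\}^d\to\{0,1\}$. It defines the observed time $Z$ by
\[
\ind(Z\le t)=\phi\bigl(\ind(X_1\le t),\dots,\ind(X_d\le t)\bigr).
\]
Ties have probability zero, so $Z=X_\Delta$ for a unique index $\Delta$. The scheme is \emph{series--parallel} if $Z$ can be written with $\min$ and $\max$ so that each variable appears once. The sample consists of $n\ge3$ independent copies of $(Z,\Delta)$.

For $x\in\Real^d$ put
\begin{equation}\label{eq:h}
h(x)=\sum_{\sigma\in\{0,1\}^d}\phi(\sigma)\int_{I_{\sigma_1}(x_1)}\!\!\cdots\int_{I_{\sigma_d}(x_d)}c(u)\,du ,
\end{equation}
where $I_1(v)$ runs from $0$ to $v$ and $I_0(v)$ runs from $v$ to $1$, the integrals being oriented. This is a smooth function. Write $h_i=\partial_ih$, and write $h^\circ$, $h_i^\circ$ for the same functions when $c\equiv1$.

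Call $i$ \emph{pivotal} if changing the $i$th argument of $\phi$ changes its value. On the cube,
\begin{equation}\label{eq:hi}
h_i(x)=\int_{[0,1]^{d-1}}\ind\bigl\{i\text{ is pivotal given }\ind(u_j\le x_j),\ j\ne i\bigr\}\,c(x_i,u_{-i})\,du_{-i}.
\end{equation}
We have $\Delta=i$ exactly when $i$ is pivotal at time $X_i$. Hence the df $H$ of $Z$ and the subdistributions $T_i(t)=\Prob(Z\le t,\Delta=i)$ satisfy
\begin{equation}\label{eq:obs}
H(t)=h(\bF(t)),\qquad dT_i(t)=h_i(\bF(t))\,dF_i(t).
\end{equation}
Quantities belonging to a second vector $\bF'\in\mathcal F$ carry a prime. The squared Hellinger distance between the two observable laws is
\[
\Hel^2(\bF,\bF')=\sum_{i=1}^d\int\Bigl(\sqrt{dT_i}-\sqrt{dT_i'}\Bigr)^2 .
\]
Let $\Omega$ be the convex set of points at $\ell^1$-distance at most $1$ from $[0,1]^d$.

\begin{lemma}\label{lem:h}
On $[0,1]^d$, for all $i,j$,
\begin{gather}
0\le h_i\le1,\qquad h_i^\circ/\kappa\le h_i\le\kappa h_i^\circ,\label{eq:b1}\\
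|\partial_jh_i|\le\kappa,\qquad |\partial_ih_i|\le\kappa^2h_i,\qquad \min(x_j,1-x_j)\,|\partial_jh_i|\le\kappa^2h_i .\label{eq:b2}
\end{gather}
On $\Omega$, the partial derivatives of $h$ of orders $1$ to $3$ are bounded by $60\kappa$.
\end{lemma}

\begin{proof}
Formula \eqref{eq:hi} and the uniform margins of $c$ give \eqref{eq:b1}. The same formula gives $|\partial_ih_i|\le\kappa h_i^\circ$, which settles \eqref{eq:b2} for $j=i$. For $j\ne i$ we have $h_i^\circ=a(1-x_j)+bx_j$, where $a,b\in[0,1]$ do not depend on $x_j$. By \eqref{eq:hi}, $\partial_jh_i$ is the difference of two nonnegative integrals bounded by $\kappa b$ and $\kappa a$. So $|\partial_jh_i|\le\kappa\max(a,b)$, while $\min(x_j,1-x_j)\max(a,b)\le h_i^\circ\le\kappa h_i$.

In \eqref{eq:h}, a first differentiation in $x_j$ replaces the integration over $u_j$ by evaluation at $x_j$, with one sign for each value of $\sigma_j$. Further differentiations in $x_j$ fall on $c$. A derivative of order at most $3$ is thus bounded by $2^3\kappa\prod_j(|x_j|+|1-x_j|)$, which is at most $8e^2\kappa<60\kappa$ on $\Omega$.
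\end{proof}

\subsection{The weighted product-limit estimator}

Let $Z_{(1)}<\dots<Z_{(n)}$ be the ordered times and $\Delta_{(1)},\dots,\Delta_{(n)}$ their labels. Let $(W_1,\dots,W_n)$ be uniformly distributed on the simplex, independently of the sample. A \emph{fitted chain} is a sequence $x^0,\dots,x^n$ in $[0,1]^d$ such that $h(x^0)=0$ and
\begin{equation}\label{eq:chain}
x^k-x^{k-1}\text{ is a positive multiple of }\be_{\Delta_{(k)}},\qquad h(x^k)-h(x^{k-1})=W_k\qquad(1\le k\le n),
\end{equation}
where $\be_i$ is the $i$th unit vector. This is \eqref{eq:obs} for the weighted empirical law. The associated estimator is $\hF(t)=x^k$, where $k$ is the number of observations not exceeding $t$. Its $i$th coordinate puts mass $x_i^0$ at $0$ and mass $1-x_i^n$ at $\infty$.

\begin{proposition}\label{prop:exist}
In a series--parallel scheme satisfying {\rm(C)}, a fitted chain exists for all labels and all positive weights with sum one. Under independence one is given by \eqref{eq:min}--\eqref{eq:max} below, in ${\rm O}(nd)$ operations after sorting.
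\end{proposition}

\begin{proof}
Write $Z$ as a binary formula, and identify each subformula $u$ with its set of indices. We define a nondecreasing sequence $x_u^0,\dots,x_u^n$ in $[0,1]$ that increases at step $k$ exactly when $\Delta_{(k)}\in u$. For the whole formula take $W_1+\dots+W_k$. If $v$ is either argument of $u$, put
\begin{align}
1-x_v^k&=\sqrt{1-x_u^0}\prod_{l\le k,\ \Delta_{(l)}\in v}\frac{1-x_u^l}{1-x_u^{l-1}}&&\text{if $u$ is a minimum},\label{eq:min}\\
x_v^k&=\sqrt{x_u^n}\prod_{l>k,\ \Delta_{(l)}\in v}\frac{x_u^{l-1}}{x_u^{l}}&&\text{if $u$ is a maximum}.\label{eq:max}
\end{align}
The denominators are positive because $x_u^{l-1}<x_u^l$. For the two arguments $v,v'$ the products telescope, giving $1-x_u=(1-x_v)(1-x_{v'})$ in the first case and $x_u=x_vx_{v'}$ in the second. At a step with label in $v$ the sequence $x_u$ increases and $x_{v'}$ is constant, so $x_v$ increases. The sequences attached to the single variables therefore form a fitted chain for $h^\circ$.

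For a general copula, apply this construction to a positive probability vector $w$, and put $\Gamma_k(w)=h(x^k)-h(x^{k-1})$. The map $\Gamma$ is continuous. Since $h^\circ(x^0)=0$ and $h^\circ(x^n)=1$, the same holds for $h$, so $\sum_k\Gamma_k=1$. By \eqref{eq:b1}, $1/\kappa\le\Gamma_k(w)/w_k\le\kappa$. Send $w$ to the probability vector proportional to $(W_kw_k/\Gamma_k(w))_k$. This is a continuous map of the compact convex set $\{w:w_k\ge W_k/\kappa^2,\ \sum_kw_k=1\}$ into itself. By Brouwer's theorem it has a fixed point, and there $\Gamma(w)=W$.
\end{proof}

\begin{remark}
Take independent $X,Y,L$ and $Z=\max\{L,\min(X,Y)\}$. One backward pass \eqref{eq:max} estimates the law of $\min(X,Y)$, and one forward pass \eqref{eq:min} then estimates the law of $X$. With equal weights this is the estimator of \citet{PR06}, apart from the allocation of mass at the origin. The square roots are a convention for that allocation, and none of our results depends on it.
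\end{remark}

\section{An exponential inequality for randomly driven flows}\label{sec:flow}

Let $V_1,\dots,V_m$ be smooth vector fields on $\Real^q$, bounded together with their derivatives of orders $1$ and $2$. Write $S_j^w$ for the flow of $V_j$ at time $w$, and $J\Phi$ for the Jacobian determinant of a map $\Phi$. We make one qualitative assumption.

\begin{quote}
(P) The derivatives of $S_j^w$ of orders $1$ to $3$, and $1/JS_j^w$, are bounded uniformly on $\Real^q$ by a polynomial in $w\ge0$.
\end{quote}

On an interval $[a,b]$ take independent Poisson processes with bounded measurable rates $\lambda_1,\dots,\lambda_m$. Attach an independent standard exponential weight to each point. A point of the $j$th process with weight $w$ acts by $S_j^w$. Let $\Phi_{s,b}$ be the composition, in chronological order, of the actions of the points in $(s,b]$.

A \emph{controlled path} is a solution of
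\[
\dot y(s)=\sum_j\lambda_j(s)u_j(s)V_j(y(s))
\]
with bounded measurable $u_j\ge0$. Its \emph{cost} is $\sum_j\int_a^b\lambda_j(\sqrt{u_j}-1)^2\,ds$. Let $D(A,B)$ be the infimum of the costs of controlled paths with $y(a)\in A$ and $y(b)\in B$. Lebesgue measure is denoted by $|\cdot|$.

\begin{theorem}\label{th:flow}
Under {\rm(P)}, for every bounded Borel set $A$ and every bounded open set $B$,
\begin{equation}\label{eq:flow}
\Ex\int_A\ind\bigl(\Phi_{a,b}(x)\in B\bigr)\sqrt{J\Phi_{a,b}(x)}\,dx\ \le\ \sqrt{|A|\,|B|}\;e^{-D(A,B)} .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the backward equation.} Let $C_b^2$ be the Banach space of functions with bounded continuous derivatives of orders $0$ to $2$. Put
\[
U_j^wf=(f\circ S_j^w)\sqrt{JS_j^w},\qquad Q_jf=\int_0^\infty e^{-w}\,U_j^wf\,dw .
\]
By (P), $Q_j$ is a bounded positive operator on $C_b^2$. The semigroup property gives $U_j^vQ_jf=e^{v}\int_v^\infty e^{-w}U_j^wf\,dw$. Differentiating at $v=0$ and writing $f_j=Q_jf$, we get
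\[
V_j\cdot\nabla f_j+\tfrac12f_j\dv V_j=f_j-f .
\]
After multiplication by $2f_j$ this becomes
\begin{equation}\label{eq:res}
\dv(f_j^2V_j)=2f_j(f_j-f).
\end{equation}

Fix $\eps>0$ and a smooth $\varphi$ with $0\le\varphi\le1$ and compact support in $B$. From now on let
\[
f(s,x)=\Ex\Bigl[(\varphi+\eps)(\Phi_{s,b}(x))\sqrt{J\Phi_{s,b}(x)}\Bigr],\qquad f_j(s,\cdot)=Q_jf(s,\cdot).
\]
Conditioning on the number, types and positions of the points expresses $f$ as the usual series solution, in $C_b^2$, of the linear equation
\begin{equation}\label{eq:back}
\partial_sf=-\sum_j\lambda_j(s)\,(f_j-f),\qquad f(b,\cdot)=\varphi+\eps .
\end{equation}
In particular $s\mapsto f(s,\cdot)$ is Lipschitz with values in $C_b^2$, and \eqref{eq:back} holds at every common Lebesgue point of the $\lambda_j$. The event that there are no points shows that $f\ge\eps e^{-\Lambda}$, where $\Lambda=\sum_j\int_a^b\lambda_j$.

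\emph{Step 2: a transport equation for $f^2$.} By \eqref{eq:res} and \eqref{eq:back},
\[
\partial_s(f^2)+\dv\sum_j\lambda_jf_j^2V_j=2\sum_j\lambda_j(f_j-f)^2 .
\]
Put $u_j=(f_j/f)^2$ and $V=\sum_j\lambda_ju_jV_j$. The last identity reads
\begin{equation}\label{eq:transport}
\partial_s(f^2)+\dv(f^2V)=2f^2\sum_j\lambda_j(\sqrt{u_j}-1)^2 .
\end{equation}
The field $V(s,x)$ is measurable in $s$ and bounded in $C_b^2$ as a function of $x$. Its flow $\Theta_s$, started at time $a$, therefore consists of $C^1$ diffeomorphisms and obeys Liouville's formula. Each trajectory $s\mapsto\Theta_s(x)$ is a controlled path. Call its cost $k(x)$. By \eqref{eq:transport}, the logarithmic derivative of $f^2(s,\Theta_s(x))J\Theta_s(x)$ is almost everywhere twice the integrand of that cost. Hence
\begin{equation}\label{eq:char}
f(a,x)^2=e^{-2k(x)}\,(\varphi+\eps)^2(\Theta_b(x))\,J\Theta_b(x).
\end{equation}

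\emph{Step 3: integration.} Integrate \eqref{eq:char} over $A$ and substitute $y=\Theta_b(x)$. Points with $y\in B$ have $k(x)\ge D(A,B)$, so they contribute at most $(1+\eps)^2e^{-2D(A,B)}|B|$.

At the remaining points $\varphi(y)=0$. Let $M>0$ bound all the $|V_j|$. Since $u\le2+2(\sqrt u-1)^2$, we have $\dist(y,A)\le M(2\Lambda+2k(x))$. These points thus contribute at most
\[
\eps^2e^{2\Lambda}\int_{\Real^q}e^{-\dist(y,A)/M}\,dy ,
\]
and the integral is finite and free of $\eps$. Finally, by the Cauchy--Schwarz inequality,
\[
\Ex\int_A\varphi(\Phi_{a,b}(x))\sqrt{J\Phi_{a,b}(x)}\,dx\le\int_Af(a,x)\,dx\le\Bigl(|A|\int_Af(a,x)^2dx\Bigr)^{1/2}.
\]
Let $\eps\downarrow0$, and then let $\varphi$ increase to the indicator of $B$.
\end{proof}

\begin{remark}\label{rem:exp}
A Poisson$(\Lambda)$ sum of standard exponential variables has Cram\'er transform $(\sqrt v-\sqrt\Lambda)^2$, so the form of the exponent is the one suggested by large deviations. The content of \eqref{eq:flow} is that it holds without a limit and without a constant depending on the fields. It is sharp: for $q=m=1$, $V_1\equiv1$ and $A=B=(0,v)$, the left side is at least $ve^{-\Lambda}$, while $D(A,B)\to\Lambda$ as $v\downarrow0$. The exponential law of the weights is what makes \eqref{eq:res} a local identity.
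\end{remark}

\section{Optimality at every law}\label{sec:opt}

\subsection{Exact interpolation by nearby laws}

\begin{theorem}\label{th:main}
There is a constant $C_0$, depending only on $\kappa$, with the following property. Consider any min--max scheme satisfying {\rm(C)}, any $\bF\in\mathcal F$, any $n\ge3$ and any $\alpha\in(0,1)$. Put
\[
\eps_n=C_0\,\frac{d^2\log(nd/\alpha)}{n}.
\]
On an event of probability at least $1-\alpha$, for every fitted chain, every $r\ge1$ and all $t_1,\dots,t_r\in(0,\infty)$, there is $\bF'\in\mathcal F$ such that
\[
\bF'(t_j)=\hF(t_j)\quad(1\le j\le r),\qquad \Hel^2(\bF,\bF')\le r\eps_n .
\]
The probability refers jointly to the sample and the weights.
\end{theorem}

A fitted chain is a trajectory of a randomly driven flow, but its starting point depends on the whole sample. We shall show that it is followed closely by all trajectories from a box of polynomially small side. Theorem~\ref{th:flow} then excludes an unlikely end point for all such boxes at once.

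We first regularize the equations near the boundary of the cube. Put
\[
\eta=\frac{\alpha}{4\kappa^2n^2d},\qquad \zeta^*=\frac{\eta}{240\kappa^3}.
\]
Let $\delta$ be the largest reciprocal of an integer for which $2d\delta\,\eta^{-1-21\kappa^2d}<\zeta^*$. Then
\begin{equation}\label{eq:delta}
2d\delta<\zeta^*,\qquad\delta\le1/n,\qquad\log(1/\delta)\le Cd\log(nd/\alpha).
\end{equation}
Choose a smooth $\chi$ with $\chi(v)=v$ for $v\ge\eta$ and $\eta/2\le\chi(v)\le\eta$ for $v\le\eta$. Multiply $h_i$ by a smooth compactly supported function equal to $1$ near $\Omega$, apply $\chi$, and call the result $g_i$. Define
\[
V_i=\frac{\be_i}{n\,g_i}.
\]
The flow $S_i^w$ moves only the $i$th coordinate, from $x_i$ to the point $x_i'$ determined by
\[
n\int_{x_i}^{x_i'}g_i(v,x_{-i})\,dv=w .
\]
Thus $x_i'-x_i\le2w/(n\eta)$ and $JS_i^w(x)=g_i(x)/g_i(S_i^wx)$. Since $g_i\ge\eta/2$ is bounded with bounded derivatives, implicit differentiation gives (P).

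\begin{lemma}\label{lem:stab}
Let $x^0,\dots,x^n$ be a fitted chain whose weights are all at least $2\kappa^2\eta$. Let $0\le k\le l\le n$ and $1\le\sigma\le1+\delta$. Let $\Phi$ be the composition, in order, of the maps $S_{\Delta_{(j)}}^{n\sigma W_j}$, $k<j\le l$. If $|y-x^k|_\infty\le\delta$, then
\[
|\Phi(y)-x^l|_1<\zeta^*,\qquad J\Phi(y)\ge e^{-8\kappa^2d}.
\]
\end{lemma}

\begin{proof}
Join the points of the chain by segments and parametrize the resulting path $x(\tau)$ by $\tau=h(x)$. Consider the $j$th segment, with direction $i$. On it $h_i^\circ$ is constant, and $W_j=\int h_i\,dx_i\le\kappa h_i^\circ$. By \eqref{eq:b1}, $h_i\ge W_j/\kappa^2\ge2\eta$ on the segment.

On this segment $\dot x_i=1/h_i(x)$, and the trajectory $y(\tau)$ that defines $\Phi(y)$ satisfies $\dot y_i=\sigma/g_i(y)$. The other coordinates of both paths are constant. Put
\[
\mu(v)=\max\{\eta,\min(v,1-v)\},\qquad \zeta(\tau)=\sigma-1+\sum_{p=1}^d\frac{|y_p(\tau)-x_p(\tau)|}{\mu(x_p(\tau))}.
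\]
Then $|y-x|_1\le\zeta$, and initially $\zeta\le2d\delta/\eta$. Because $h_i(x)\ge\eta$, \eqref{eq:b2} gives $|\partial_ph_i(x)|\le\kappa^2h_i(x)/\mu(x_p)$ for every $p$. As long as $\zeta\le\zeta^*$, Taylor's formula on $\Omega$ yields
\[
|h_i(y)-h_i(x)|\le\kappa^2h_i(x)\zeta+30\kappa\zeta^2\le2\kappa^2h_i(x)\zeta\le\tfrac12h_i(x).
\]
Hence $g_i(y)=h_i(y)\ge\frac12h_i(x)$ and
\begin{equation}\label{eq:speed}
|\dot y_i-\dot x_i|\le6\kappa^2\zeta\,\dot x_i .
\end{equation}
As $\mu$ is $1$-Lipschitz, it follows that $\dot\zeta\le7\kappa^2\zeta\,\dot x_i/\mu(x_i)$ almost everywhere.

Each coordinate of $x$ is nondecreasing, and $\int_0^1dv/\mu(v)\le3\log(1/\eta)$. By Gronwall's inequality,
\[
\zeta\le(2d\delta/\eta)\,\eta^{-21\kappa^2d}<\zeta^* .
\]
So $\zeta$ never reaches $\zeta^*$, which proves the first claim.

Along the trajectory, the logarithm of the Jacobian has derivative $-\dot y_i\,\partial_ih_i(y)/h_i(y)$. Here
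\[
|\partial_ih_i(y)|\le\kappa^2h_i(x)+60\kappa\zeta\le2\kappa^2h_i(x),\qquad \dot y_i\le2\dot x_i .
\]
The derivative is therefore at least $-8\kappa^2\dot x_i$. Integration proves the second claim.
\end{proof}

We measure time on the scale $s=H(t)$. Since $H(Z)$ is uniform, there are measurable $p_i\ge0$ with $\sum_ip_i=1$ and $T_i(t)=\int_0^{H(t)}p_i\,ds$. Take the rates $\lambda_i=np_i$. A controlled path is then nondecreasing, satisfies $g_i(y)\dot y_i=u_ip_i$, and has cost
\begin{equation}\label{eq:cost}
n\sum_i\int_a^b\Bigl(\sqrt{g_i(y)\dot y_i}-\sqrt{p_i}\Bigr)^2ds .
\end{equation}
The next lemma removes the regularization and makes the end points exact.

\begin{lemma}\label{lem:corr}
Let $x\le x'$ be points of $[0,1]^d$. Let $y$ be a controlled path on $[a,b]$ of cost at most $z$, with $|y(a)-x|_1\le\eta$ and $|y(b)-x'|_1\le\eta$. Then there is a nondecreasing absolutely continuous path $\tilde y$ from $x$ to $x'$ with
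\[
\sum_i\int_a^b\Bigl(\sqrt{h_i(\tilde y)\dot{\tilde y}_i}-\sqrt{p_i}\Bigr)^2ds\le\frac{2z+C}{n}.
\]
\end{lemma}

\begin{proof}
Start $\tilde y_i$ at $x_i$, and multiply the increments of $y_i$ by the constant that makes it end at $x_i'$. If $y_i$ is constant, take $\tilde y_i$ linear. Then $\sum_i\int|\dot{\tilde y}_i-\dot y_i|\le2\eta$ and $|\tilde y-y|_1\le3\eta$, so $y$ stays in $\Omega$.

By Lemma~\ref{lem:h} and the definition of $g_i$, $|h_i(\tilde y)-g_i(y)|\le\eta+180\kappa\eta$. Also $0\le h_i(\tilde y)\le1$ and $\sum_i\int\dot y_i\le d+2\eta$. Therefore
\[
\sum_i\int_a^b\bigl|h_i(\tilde y)\dot{\tilde y}_i-g_i(y)\dot y_i\bigr|\,ds\le Cd\eta\le C/n .
\]
Now use $(\sqrt u-\sqrt p)^2\le2|u-v|+2(\sqrt v-\sqrt p)^2$ and \eqref{eq:cost}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Step 1: a union bound in the Poisson model.} Take the weighted Poisson processes of Section~\ref{sec:flow} on $[0,1]$, with rates $np_i$. Divide $[0,1]$ into $n$ equal \emph{cells}, and call a union of consecutive cells a \emph{block}. Divide $[0,1]^d$ into $\delta^{-d}$ closed boxes of side $\delta$.

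Consider the triples formed by a block $[a,b]$, a box $A$, and an open $\ell^1$-ball $B$ of radius $\eta/2$ about the centre of a box. There are at most $n^2\delta^{-2d}$ of them. For $z\ge1$, let $\mathcal B$ be the event that at least one of the following occurs:
\begin{enumerate}[(a)]
\item for some triple with $D(A,B)\ge z$, the integral in \eqref{eq:flow} is at least $\delta^de^{-4\kappa^2d}$;
\item the total weight in some cell exceeds $z$.
\end{enumerate}
The total weight $E$ in one cell satisfies $\Ex e^{E/2}=e$. Theorem~\ref{th:flow} and Markov's inequality give
\[
\Prob(\mathcal B)\le n^2\delta^{-3d}e^{4\kappa^2d-z}+ne^{1-z/2}.
\]
By \eqref{eq:delta}, we can choose $z=Cd^2\log(nd/\alpha)$ so that $\Prob(\mathcal B)\le\alpha\delta/(2e^3)$.

\emph{Step 2: a fixed sample size.} Condition on the event that there are exactly $n$ points and that their total weight is $n\sigma$ with $\sigma\in[1,1+\delta]$. Since $n^ne^{-n}/n!\ge1/(e\sqrt n)$ and $\delta\le1/n$, this event has probability
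\[
\frac{n^ne^{-n}}{n!}\int_1^{1+\delta}\frac{n^nv^{n-1}e^{-nv}}{(n-1)!}\,dv\ \ge\ \frac{\delta}{e^3}.
\]
Conditionally, the positions and types of the points form a sample from the law of $(H(Z),\Delta)$. We recover $Z$ as $H^{-1}(H(Z))$. The weights are $n\sigma W_k$, with $W$ uniform on the simplex, and the sample, $W$ and $\sigma$ are independent. So we have realized the experiment of the theorem, with an auxiliary variable $\sigma$.

The conditional probability of $\mathcal B$ is at most $\alpha/2$. Each $W_k$ has a density bounded by $n-1$, so
\[
\Prob\bigl(\min_kW_k<2\kappa^2\eta\bigr)\le2\kappa^2n^2\eta\le\alpha/2 .
\]
We work outside these two events. By Fubini's theorem $\sigma$ may be fixed at a value for which the remaining event still has probability at least $1-\alpha$.

\emph{Step 3: one block.} Take any fitted chain and any block $[a,b]$. Let the observations in the block have ranks $k+1,\dots,l$. Let $A$ be a box containing $x^k$, and let $B$ be the ball about the centre of a box containing $x^l$. By Lemma~\ref{lem:stab} and \eqref{eq:delta}, $\Phi_{a,b}(A)\subset B$ and the integral in \eqref{eq:flow} is at least $\delta^de^{-4\kappa^2d}$. Since (a) does not occur, $D(A,B)<z$.

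Thus some controlled path of cost less than $z$ begins within $\eta$ of $x^k$ and ends within $\eta$ of $x^l$. Lemma~\ref{lem:corr} provides a path $\tilde y$ from $x^k$ to $x^l$.

\emph{Step 4: gluing.} Choose $0=\tau_0<\tau_1<\dots<\tau_n=\infty$ with $H(\tau_k)=k/n$, and identify the $k$th cell with $(\tau_{k-1},\tau_k]$. Call a cell \emph{special} if it is the first, the last, or contains some $t_j$. There are at most $r+2$ special cells. The other cells form at most $r+1$ maximal blocks.

On each of these blocks put $\bF'(t)=\tilde y(H(t))$, with $\tilde y$ from Step~3. This agrees with $\hF$ at both ends of the block. By \eqref{eq:obs}, the block contributes at most $(2z+C)/n$ to $\Hel^2(\bF,\bF')$.

On a special cell let $\bF'$ be any continuous nondecreasing function that agrees with $\hF$ at the $t_j$ and at the end points of the cell. The only exceptions are the times $0$ and $\infty$, where the coordinates of $\bF'$ equal $0$ and $1$ respectively. Then $\bF'\in\mathcal F$.

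Since $H'=h(\bF')$, $h(x^0)=0$ and $h(x^n)=1$, the $H'$-mass of a special cell is the sum of the $W_k$ in it. Since (b) does not occur, this is at most $z/n$. The $H$-mass of the cell is $1/n$, so the cell contributes at most $(z+1)/n$. Altogether $\Hel^2(\bF,\bF')\le Crz/n$.
\end{proof}

\begin{remark}
The logarithm in Theorem~\ref{th:main} cannot be removed, even without censoring. For $d=1$, the estimator is constant on the largest gap between observations, whose $F_1$-mass is asymptotic to $\log n/n$. Take $t_1,t_2$ inside this gap and near its ends. Then $F_1'$ gives no mass to $(t_1,t_2]$, so $\Hel^2\ge F_1(t_2)-F_1(t_1)$.
\end{remark}

\subsection{How much accuracy does the estimator lose?}

For a functional $\vartheta:\mathcal F\to\Real$, define its modulus at the true law by
\[
\omega_\vartheta(\eps)=\sup\bigl\{|\vartheta(\bF')-\vartheta(\bF)|:\ \bF'\in\mathcal F,\ \Hel^2(\bF,\bF')\le\eps\bigr\}.
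\]
Our benchmark is a statistician who has $m$ observations and is told that the truth is either $\bF$ or one specified alternative $\bF'$. Let $R_m(\bF,\bF',\alpha)$ be the infimum of the $\rho$ for which some estimator, possibly randomized, has error at most $\rho$ with probability at least $1-\alpha$ under both candidates. Put
\[
R_m(\bF,\alpha)=\sup_{\bF'\in\mathcal F}R_m(\bF,\bF',\alpha).
\]
We say that $\vartheta$ has \emph{order} $r$ if it is a function of $\bF(t_1),\dots,\bF(t_r)$ for some times $t_j$. No smoothness of this function is required. We also count a quantile $F_i^{-1}(p)$, $0<p<1$, as having order $1$.

\begin{theorem}\label{th:opt}
Consider a series--parallel scheme satisfying {\rm(C)}, any $\bF\in\mathcal F$, and any measurable choice of fitted chain.
\begin{enumerate}[\rm(a)]
\item With probability at least $1-\alpha$, simultaneously for all $r$ and all $\vartheta$ of order $r$,
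\begin{equation}\label{eq:upper}
|\vartheta(\hF)-\vartheta(\bF)|\le\omega_\vartheta(r\eps_n).
\end{equation}
\item For every functional, $R_m(\bF,\alpha)\ge\frac12\omega_\vartheta(\eps)$ whenever $\alpha\le1/16$, $\eps\le1$ and $5m\eps\le\log(1/\alpha)$.
\item If $\alpha\le1/16$ and $r\eps_n\le1$, then on the event in {\rm(a)}
\[
|\vartheta(\hF)-\vartheta(\bF)|\le2R_m(\bF,\alpha),\qquad m=\Bigl\lfloor\frac{n\log(1/\alpha)}{5C_0\,r\,d^2\log(nd/\alpha)}\Bigr\rfloor .
\]
If also $\alpha\le1/(nd)$, then $m\ge\lfloor n/(10C_0rd^2)\rfloor$.
\end{enumerate}
For measurable $\vartheta$, the bounds in {\rm(a)} and {\rm(c)} also hold, with probability at least $1-3\alpha$, for the conditional median of $\vartheta(\hF)$ given the sample.
\end{theorem}

\begin{proof}
(a) For a function of $r$ values, Theorem~\ref{th:main} gives $\vartheta(\hF)=\vartheta(\bF')$ with $\Hel^2(\bF,\bF')\le r\eps_n$.

For a quantile, let $q_-$ and $q_+$ be the infimum and supremum of $(F_i')^{-1}(p)$ over $\Hel^2\le\eps_n$. If $0<t<q_-$, every such $\bF'$ has $F_i'(t)<p$, so $\widehat F_i(t)<p$. If $t>q_+$, every such $\bF'$ has $F_i'(t)\ge p$, so $\widehat F_i(t)\ge p$. Thus the estimated quantile lies in $[q_-,q_+]$.

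(b) Let $\Hel^2(\bF,\bF')\le\eps\le1$. By Le Cam's inequality \citep[Lemma~2.3]{Ts09}, the two error probabilities of any test based on $m$ observations have sum at least
\[
\tfrac12(1-\eps/2)^{2m}\ge\tfrac12e^{-2m\eps}\ge\tfrac12\alpha^{2/5}>2\alpha .
\]
An estimator achieving some $\rho<\frac12|\vartheta(\bF')-\vartheta(\bF)|$ would give a test with sum at most $2\alpha$. Taking the supremum over $\bF'$ proves (b).

(c) Apply (b) with $\eps=r\eps_n$.

Finally, by Markov's inequality, the event of Theorem~\ref{th:main} has conditional probability at least $2/3$ given the sample, except on a set of samples of probability at most $3\alpha$. Off that set, every conditional median lies in the interval described by \eqref{eq:upper}.
\end{proof}

The conditional median is a function of the data alone. Neither version of the estimator has a tuning parameter, and neither depends on $\alpha$.

\subsection{Restricted means}

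A functional such as $\Ex\min(X_1,t)$ depends on infinitely many values of $F_1$. It can be handled by adding one coordinate to the flow.

\begin{proposition}\label{prop:mean}
In the setting of Theorem~\ref{th:main}, fix a continuous $\psi:[0,\infty]\to[-1,1]$ and let $\vartheta(\bF)=\int\psi\,dF_1$. If $C_0=C_0(\kappa)$ is large enough, then with probability at least $1-\alpha$ every fitted chain satisfies
\[
\Bigl|\int_{[0,\infty]}\psi\,d\widehat F_1-\vartheta(\bF)\Bigr|\le\omega_\vartheta(\eps_n)+\frac{2}{n^2}.
\]
\end{proposition}

\begin{proof}
Choose a measurable $\bar\psi(s)\in[-1,1]$ that takes finitely many values and is within $\eta$ of $\psi(H^{-1}(s))$. Adjoin a coordinate $\xi$. Let a point of type $1$ at position $s$ act through the field $(\be_1+\bar\psi(s)\be_{d+1})/(ng_1)$, and leave the other fields unchanged. Splitting type $1$ according to the value of $\bar\psi$ gives finitely many fields satisfying (P). The cost is still \eqref{eq:cost}, and a controlled path has $\dot\xi=\bar\psi\,\dot y_1$.

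Use only the block $[1/n,1-1/n]$. Lift the fitted chain on it, starting from $\xi=0$. It ends at $\hat\xi=\int\bar\psi(H)\,d\widehat F_1\in[-1,1]$, the integral being over the block. In Lemma~\ref{lem:stab} the first $d$ coordinates and the Jacobian are unaffected. By \eqref{eq:speed}, the discrepancy in $\xi$ grows by at most $6\kappa^2\zeta^*\le\eta/40$.

Steps 1--3 therefore apply with boxes that divide $[0,1]^d\times[-1,1]$ and with a larger constant in $z$. They give a controlled path as before, which in addition satisfies $|\int\bar\psi\,dy_1-\hat\xi|\le2\eta$. Passing from $y$ to $\tilde y$ changes this integral by at most $2\eta$. Replacing $\bar\psi$ by $\psi$ in both integrals costs at most $2\eta$ more.

In Step~4 only the first and last cells are special. There, choose $F_1'$ by spreading each atom of $\widehat F_1$ over a small enough neighbourhood in $[0,\infty]$. By continuity of $\psi$, this changes the integral by at most $\eta$. We obtain $\bF'\in\mathcal F$ with $\Hel^2(\bF,\bF')\le\eps_n$ and $|\vartheta(\bF')-\int\psi\,d\widehat F_1|\le7\eta\le2/n^2$.
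\end{proof}

\section{Censorship from both sides: the role of the depth}\label{sec:two}

Let $(X_1,X_2,X_3)=(X,Y,L)$ be independent, with continuous dfs $F,G,K$, and let $Z=\max\{L,\min(X,Y)\}$. Put $N=1-(1-F)(1-G)$. Then $H=KN$ and
\[
dT_1=K\,dN_1,\qquad dT_2=K\,dN_2,\qquad dT_3=N\,dK,
\]
where $dN_1=(1-G)\,dF$, $dN_2=(1-F)\,dG$ and $N_1+N_2=N$. Write $\omega_t$ for the modulus of the functional $F(t)$. By Theorem~\ref{th:opt}, finding a rate of convergence is now a deterministic problem. In this section $C$ is an absolute constant.

\begin{proposition}\label{prop:mod}
If $N(t)<1$ and $0<4\eps\le H(t)$, then
\begin{equation}\label{eq:mod}
\omega_t(\eps)\le\frac{C}{1-N(t)}\int_0^t\min\Bigl\{1,\sqrt{\eps/H(s)}\Bigr\}\,dN(s).
\end{equation}
\end{proposition}

\begin{proof}
Let $\Hel^2(\bF,\bF')\le\eps$. Put $\nu=\sum_i|T_i'-T_i|$, the sum of the total variation measures, and $a=\sqrt{\eps/H}$. Choose $s_0\le t$ with $H(s_0)=4\eps$. We have $|\sqrt{H'}-\sqrt H|\le\sqrt\eps$. Together with the Cauchy--Schwarz inequality this gives, for $s\ge s_0$,
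\[
\tfrac14H(s)\le H'(s)\le\tfrac94H(s),\qquad|H'(s)-H(s)|\le\nu(0,s]\le3\sqrt{\eps H(s)} .
\]
Integration by parts then yields
\begin{equation}\label{eq:nu}
\int_s^\infty\frac{d\nu}{H}\le6a(s),\qquad s\ge s_0 .
\end{equation}
Since $\log K(s)=-\int_s^\infty dT_3/H$, and likewise for $K'$,
\[
\Bigl|\log\frac{K'(s)}{K(s)}\Bigr|\le4\int_s^\infty\frac{d\nu}{H}+4\int_s^\infty\frac{|H'-H|}{H^2}\,dH\le48\,a(s).
\]
As $a\le1/2$ on $[s_0,\infty)$, it follows that $|K/K'-1|\le Ca$ there, and that $N'(s_0)\le CN(s_0)$.

Let $v$ be the sum of the total variations of $N_1'-N_1$ and $N_2'-N_2$ on $(0,t]$. Using $dN_i=dT_i/K$ and $1/K=N/H$ on $(s_0,t]$, we get
\[
v\le CN(s_0)+C\int_{s_0}^t\frac{N}{H}\,d\nu+C\int_{s_0}^ta\,dN\le C\int_0^t\min(1,a)\,dN .
\]
In the last step we wrote $N(s)=N(s_0)+\int_{s_0}^sdN$ and used Fubini's theorem and \eqref{eq:nu}.

Finally, $-\log(1-F(t))=\int_0^tdN_1/(1-N)$. If $v\le(1-N(t))/2$, then $1-N'\ge(1-N)/2$ on $(0,t]$. This integral then differs from its primed version by at most $4v/(1-N(t))$, and hence $|F'(t)-F(t)|\le4v/(1-N(t))$. For larger $v$ the same bound is trivial.
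\end{proof}

The informative model studied by \citet{MBO26} is
\begin{equation}\label{eq:KG}
1-G=(1-F)^\theta,\qquad K=N^\beta,\qquad\theta,\beta>0 .
\end{equation}
We evaluate the modulus at such a law, with the alternatives ranging over all of $\mathcal F$.

\begin{corollary}\label{cor:KG}
Suppose the true laws satisfy \eqref{eq:KG} and $0<F(t)<1$. As $\eps\downarrow0$, with constants depending on $\beta$, $\theta$ and $F(t)$,
\begin{align*}
\omega_t(\eps)&\asymp\eps^{\min\{1/2,\,1/(1+\beta)\}}&&(\beta\ne1),\\
\sqrt{\eps\log(1/\eps)}\lesssim\omega_t(\eps)&\lesssim\sqrt\eps\,\log(1/\eps)&&(\beta=1).
\end{align*}
For $\beta\ne1$ and large $n$, the error of $\widehat F(t)$ is at most a constant times
\[
(\log n/n)^{\min\{1/2,\,1/(1+\beta)\}}
\]
with probability at least $1-1/n$, and $R_n(\bF,1/n)$ is at least of this order. For $\beta\ge1$ and fixed $\alpha\le1/16$, $\sqrt n\,R_n(\bF,\alpha)\to\infty$.
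\end{corollary}

\begin{proof}
Here $H=N^{1+\beta}$, and the upper bounds follow from \eqref{eq:mod}.

For the lower bounds put $\gamma=1/(1+\theta)$ and $b=\frac12\min(\gamma,1-\gamma)$. Let $0\le u\le1$ be a measurable function that vanishes after $t$. Keep $K$, and define $F'$ and $G'$ by the hazard measures
\[
(\gamma+bu)\,\frac{dN}{1-N}\qquad\text{and}\qquad(1-\gamma-bu)\,\frac{dN}{1-N}.
\]
Then $N'=N$, $T_3'=T_3$, $dT_1'=(\gamma+bu)K\,dN$ and $dT_2'=(1-\gamma-bu)K\,dN$. Consequently
\[
\Hel^2(\bF,\bF')\le\int u^2\,dH,\qquad F'(t)-F(t)\gtrsim\int u\,dN .
\]
On $(0,t]$, the choices $u=\sqrt\eps$ and $u=\ind(H\le\eps)$ give the orders $\sqrt\eps$ and $\eps^{1/(1+\beta)}$. For $\beta=1$, the choice $u=\{\eps/(H\log(1/\eps))\}^{1/2}\,\ind(H\ge\eps)$ gives $\sqrt{\eps\log(1/\eps)}$.

The statistical statements follow from Theorem~\ref{th:opt}(a), and from Theorem~\ref{th:opt}(b) with $m=n$ and $\eps=\log(1/\alpha)/(5n)$.
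\end{proof}

\begin{remark}
All the alternatives in this proof satisfy $K=N^\beta$. \citet{MBO26} show that for an exponential lifetime this entry condition is the only half of \eqref{eq:KG} needed for the consistency of their estimator. For an unspecified lifetime law and $\beta\ge1$, knowing the entry condition, and even knowing $K$ and $N$ exactly, does not restore a locally uniform $\sqrt n$ rate.
\end{remark}

\section{Discussion}

\textbf{Why no tail condition appears.} The true laws enter the proof of Theorem~\ref{th:main} only through the rates $np_i$, and Theorem~\ref{th:flow} accepts any bounded measurable rates. Instability of the inversion affects only the side of the boxes in Lemma~\ref{lem:stab}, and the final bound involves only the logarithm of that side. No linearization is used, so the argument is the same whether the information bound is finite or infinite. It also covers functionals that are not identified at the true law, for which $\omega_\vartheta(0)>0$.

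\textbf{The number of censoring variables.} Applying a one-sided bound once for each layer would multiply the constants. Here all layers are treated together, and under independence the dependence on $d$ is $d^2\log(nd/\alpha)$ with an absolute constant. The number of variables may therefore grow with $n$.

\textbf{Limitations and extensions.} The results concern Dirichlet weights and the corresponding conditional median. We have not proved them for equal weights, for the reason given in Remark~\ref{rem:exp}. For one functional at a fixed confidence level, we do not know whether the logarithm is needed, and we make no claim about sharp constants. The modulus depends on the unknown laws, so \eqref{eq:upper} is not by itself a confidence statement. Condition (C) requires a known copula and excludes unbounded densities, such as those of the Gaussian and Clayton families. For schemes that are not series--parallel, Theorem~\ref{th:main} applies to every fitted chain, but we have not shown that one exists.

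\section{Conclusion}

Under independent series--parallel censorship with continuous laws, one explicit estimator attains the two-point bound at every law, simultaneously for all survival probabilities and quantiles. For a fixed scheme the loss is a factor two in the error and a logarithmic factor in the sample size, which becomes constant at polynomially small error probabilities. Under a known copula satisfying (C) the same holds, with the estimator defined by a fixed point. Structural assumptions such as \eqref{eq:KG} are thus not needed for an explicit and nearly optimal procedure. When they do hold and are used, they can be worth a power of $n$: in the two-sided model the nonparametric rate is polynomially slower than $\sqrt n$ exactly when $\beta>1$.

\begin{thebibliography}{99}

\bibitem[Bickel and Ritov(1988)]{BR88}
Bickel, P.J., Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.

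\bibitem[Cai and Low(2015)]{CL15}
Cai, T.T., Low, M.G. (2015). A framework for estimation of convex functions. \emph{Statist. Sinica} 25, 423--456.

\bibitem[Carne(1985)]{Ca85}
Carne, T.K. (1985). A transmutation formula for Markov chains. \emph{Bull. Sci. Math.} 109, 399--405.

\bibitem[Davies(1992)]{Da92}
Davies, E.B. (1992). Heat kernel bounds, conservation of probability and the Feller property. \emph{J. Anal. Math.} 58, 99--119.

\bibitem[Donoho and Liu(1991)]{DL91}
Donoho, D.L., Liu, R.C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19, 633--667.

\bibitem[Gaffney(1959)]{Ga59}
Gaffney, M.P. (1959). The conservation property of the heat equation on Riemannian manifolds. \emph{Comm. Pure Appl. Math.} 12, 1--11.

\bibitem[Juditsky and Nemirovski(2009)]{JN09}
Juditsky, A.B., Nemirovski, A.S. (2009). Nonparametric estimation by convex programming. \emph{Ann. Statist.} 37, 2278--2300.

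\bibitem[Koziol and Green(1976)]{KG76}
Koziol, J.A., Green, S.B. (1976). A Cram\'er--von Mises statistic for randomly censored data. \emph{Biometrika} 63, 465--474.

\bibitem[Le Cam(1973)]{LC73}
Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1, 38--53.

\bibitem[Lo(1993)]{Lo93}
Lo, A.Y. (1993). A Bayesian bootstrap for censored data. \emph{Ann. Statist.} 21, 100--123.

\bibitem[Mansurov et al.(2026)]{MBO26}
Mansurov, D.R., Bozorov, S.B., Oltiyev, A.B. (2026). Closed-form estimation of the exponential scale under two-sided informative random censorship. arXiv:2609.12601.

\bibitem[Patilea and Rolin(2006)]{PR06}
Patilea, V., Rolin, J.-M. (2006). Product-limit estimators of the survival function with twice censored data. \emph{Ann. Statist.} 34, 925--938.

\bibitem[Polpo et al.(2013)]{PSP13}
Polpo, A., Sinha, D., Pereira, C.A.B. (2013). Nonparametric Bayesian estimation of reliabilities in a class of coherent systems. \emph{IEEE Trans. Reliab.} 62, 455--465.

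\bibitem[Rubin(1981)]{Ru81}
Rubin, D.B. (1981). The Bayesian bootstrap. \emph{Ann. Statist.} 9, 130--134.

\bibitem[Tsybakov(2009)]{Ts09}
Tsybakov, A.B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer, New York.

\bibitem[Turnbull(1974)]{Tu74}
Turnbull, B.W. (1974). Nonparametric estimation of a survivorship function with doubly censored data. \emph{J. Amer. Statist. Assoc.} 69, 169--173.

\bibitem[Varopoulos(1985)]{Va85}
Varopoulos, N.Th. (1985). Long range estimates for Markov chains. \emph{Bull. Sci. Math.} 109, 225--252.

\bibitem[Volgushev and Dette(2013)]{VD13}
Volgushev, S., Dette, H. (2013). Nonparametric quantile regression for twice censored data. \emph{Bernoulli} 19, 748--779.

\bibitem[Zheng and Klein(1995)]{ZK95}
Zheng, M., Klein, J.P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. \emph{Biometrika} 82, 127--138.

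\end{thebibliography}

\end{document}
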